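# A SHORT PROOF OF THE SURE APPROXIMATION THEOREM FOR STEINIZED EMPIRICAL BAYES ESTIMATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Suppose that independent observations with known, unequal variances are shrunk toward a regression surface by the Steinized empirical Bayes method of Tan (2016). The main convergence theorem for this method says that Stein's unbiased risk estimate (SURE), evaluated at the Fay–Herriot estimates of the prior parameters, is uniformly close to the loss. We give a short proof that uses no property of these estimates. Assume bounded standardized fourth moments, a bounded average variance, a fixed number of covariates, and a ratio $O(n^\eta)$ between the largest and smallest variances. Then the largest normalized error over all tuning parameters has expectation $O\{n^{-(1-3\eta)/2}\}$, uniformly over all mean vectors. This improves the original rates, and removes a leverage condition and a bound on the means. Under the same assumptions we prove the accompanying oracle inequality. For normal observations with variance ratio $o(n^{1/4})$, we deduce that the asymptotic risk is at most that of the Fay–Herriot estimator, whatever the means are.

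*Key words and phrases:* Empirical Bayes, Fay–Herriot model, maximal inequality, oracle inequality, Stein's unbiased risk estimate, unequal variance.

## 1. Introduction

Let $Y=(Y_1,\ldots,Y_n)^{\mathrm T}$ consist of independent observations

$$Y_j=\theta_j+\varepsilon_j,\qquad E(\varepsilon_j)=0,\qquad E(\varepsilon_j^2)=d_j, \tag{1.1}$$

where $\theta\in\mathbb R^n$ is unknown and $d_1\ge\cdots\ge d_n>0$ are known. Let $X$ be a fixed $n\times q$ covariate matrix of rank $q$, with rows $x_j^{\mathrm T}$. We take $n\ge3$ and $n>q$, and allow $q=0$, in which case $X\beta=0$. An estimator $\delta$ has loss $L(\delta,\theta)=\|\delta-\theta\|^2$ and risk $R(\delta,\theta)=E\{L(\delta,\theta)\}$. Write

$$D=\mathrm{diag}(d_1,\ldots,d_n),\qquad T=\sum_{j=1}^n d_j,\qquad \kappa=\frac{d_1}{d_n},$$

so that $d_1\le\kappa T/n$.

For normal errors and the prior $\theta\sim\mathrm N(X\beta,\gamma I)$, the Bayes rule is $\delta^{\mathrm B}_{\gamma,\beta}=Y-D(D+\gamma I)^{-1}(Y-X\beta)$. Fay and Herriot (1979) estimated $(\gamma,\beta)$ in this rule by moment equations. Jiang, Nguyen, and Rao (2011) and Xie, Kou, and Brown (2012) instead minimized Stein's (1981) unbiased risk estimate (SURE). Tan (2016) kept the Fay–Herriot estimates, inserted them into the minimax estimator of Tan (2015), and used SURE to select only the magnitude of shrinkage.

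The main convergence result of Tan (2016) is its Theorem 5, which shows that SURE approximates the loss after the estimates are inserted. It is reached in three stages: a fixed prior (Theorem 3), an estimated prior variance (Proposition 1 and Theorem 4), and an estimated prior mean and variance (Proposition 2 and Theorem 5). It supports an oracle inequality (Corollary 2), which in turn supports a comparison with the Fay–Herriot estimator (Theorem 2). Below, "Tan's Theorem 5" and similar phrases refer to that article.

We replace the three stages by one inequality, Theorem 2 below, which holds for all values of the prior parameters at once. The behavior of their estimates is then irrelevant. The proof, in Section S2, rests on two observations.

- The shrinkage factors are always unimodal in $j$. Hence any sum weighted by them is controlled by partial sums that involve no tuning parameter.
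- The largest shrinkage factor times the length of the residual vector is at most $\kappa\sqrt{2T}$. Hence neither $\beta$ nor $\theta$ needs to be bounded, and $\theta$ can be treated as one more column of $X$.

The only probabilistic tool in that proof is Doob's inequality. We also prove the oracle inequality and the risk comparison, the latter after correcting an apparent misprint in its hypothesis. No result of Tan (2015, 2016) is assumed.

The control of monotone weights by partial sums goes back at least to Li (1986). Xie, Kou, and Brown (2012) combined it with Doob's inequality for heteroscedastic Bayes rules. Kou and Yang (2017) added covariates, under growth conditions on $\theta$, the design, and the center of shrinkage. These are the closest arguments to ours. That a Stein-type factor can give uniformity in $\theta$ is known from Li (1985) and Tan's Theorem 3. For other families of estimators, Ghosh et al. (2025) obtain faster regret rates by localization. Our contribution is to combine the two observations above so that no consistency argument is needed for the SURE approximation. We have not seen the online supplement containing Tan's proofs. Comparisons of method therefore refer to the published article, and individual steps below may also occur in that supplement.

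## 2. Minimax Bayes Estimation

We recall the estimator of Tan (2015). For $\gamma\ge0$, put

$$d_j^*=\frac{d_j^2}{d_j+\gamma},\qquad \tau_k=\frac{k-2}{\sum_{j\le k}1/d_j^*}.$$

Note that $d_1^*\ge\cdots\ge d_n^*$. Let $\nu$ be the first $k\in\{3,\ldots,n-1\}$ with $\tau_k>d^*_{k+1}$, and let $\nu=n$ if there is none. The direction of shrinkage $a=a(\gamma)$ has entries $a_j=\tau_\nu/d_j$ for $j\le\nu$ and $a_j=d_j/(d_j+\gamma)$ for $j>\nu$.

Let $\circ$ denote the componentwise product. For $0\le\lambda\le2$ and $\beta\in\mathbb R^q$, define

$$r=Y-X\beta,\qquad c=\sum_{j=1}^n a_j^2(d_j+\gamma),\qquad Q=\|a\circ r\|^2,$$

$$\delta_{\lambda,\gamma,\beta}=Y-s\circ r,\qquad s_j=\min\Big(1,\frac{\lambda c\,a_j}{Q}\Big). \tag{2.1}$$

If $r=0$, take $s_j=1$ for $\lambda>0$ and $s_j=0$ for $\lambda=0$.

Call a nonnegative vector $w$ *flat* if $w_j\le\kappa w_k$ for all $j,k$. The following lemma collects what we need to know about $a$.

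**Lemma 1.** *For every $\gamma\ge0$, the number $\tau=\tau_\nu$ satisfies*

$$a_j=\min\Big(\frac{\tau}{d_j},\frac{d_j}{d_j+\gamma}\Big),\qquad \sum_{j=1}^n\Big(1-\frac{\tau}{d_j^*}\Big)_+=2. \tag{2.2}$$

*Moreover:*

(i) *Every set $\{j:a_j>t\}$ consists of consecutive indices.*

(ii) *The vectors $(a_j)$ and $(a_j\sqrt{d_j+\gamma})$ are flat, and $0<c\le\sum_jd_ja_j$.*

(iii) *If $\gamma\le\gamma'$, then $1\le a_j(\gamma)/a_j(\gamma')\le(d_n+\gamma')/(d_n+\gamma)$.*

## 3. Steinized Empirical Bayes Estimation

### 3.1. SURE tuning

In the notation of (2.1), the risk estimate in Tan (2016, Sec. 3.1) is

$$\mathrm{SURE}(\delta_{\lambda,\gamma,\beta})=T+U+V, \tag{3.1}$$

where

$$U=\|s\circ r\|^2-2\sum_{j=1}^nd_js_j,\qquad V=\frac4Q\sum_{j:\,s_j<1}d_js_ja_j^2r_j^2,$$

and $V=0$ if $r=0$. We use only that $0\le V\le4d_1$. Let $\hat\lambda(\gamma,\beta)$ minimize (3.1) over $0\le\lambda\le2$.

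### 3.2. Model-based residual shrinkage

Put $m=n-q$ and

$$F(\gamma)=\min_\beta\sum_{j=1}^n\frac{(Y_j-x_j^{\mathrm T}\beta)^2}{d_j+\gamma},$$

with minimizer $\hat\beta(\gamma)$. The Fay–Herriot estimate $\hat\gamma$ solves $F(\gamma)=m$ if $F(0)\ge m$, and is $0$ otherwise. With $\hat\beta=\hat\beta(\hat\gamma)$ and $\hat\lambda=\hat\lambda(\hat\gamma,\hat\beta)$, the Steinized and Fay–Herriot estimators are

$$\delta_{\mathrm{Res}}=\delta_{\hat\lambda,\hat\gamma,\hat\beta},\qquad \delta_{\mathrm{FH}}=\delta^{\mathrm B}_{\hat\gamma,\hat\beta}.$$

The population value $\gamma^*$ solves

$$\min_\beta\sum_{j=1}^n\frac{d_j+(\theta_j-x_j^{\mathrm T}\beta)^2}{d_j+\gamma}=m, \tag{3.2}$$

and $\beta^*$ is the minimizer at $\gamma^*$. The left side decreases continuously and strictly from at least $n$ to $0$, so the solution exists and is unique.

## 4. Asymptotic Theory

Let $n\to\infty$ with $q$ fixed. The vector $\theta$ is nonrandom, and no prior is assumed to be correct. The oracle inequality of interest is

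$$n^{-1}R(\delta_{\mathrm{Res}},\theta)\le\inf_{0\le\lambda\le2}n^{-1}R(\delta_{\lambda,\gamma^*,\beta^*},\theta)+o(1). \tag{4.1}$$

We first record what it implies about $\delta_{\mathrm{FH}}$, and then give the convergence results that establish it. Write $\delta^{\mathrm B}=\delta^{\mathrm B}_{\gamma^*,\beta^*}$, $a_j^*=d_j/(d_j+\gamma^*)$, and

$$S_1=\sum_{j=1}^nd_ja_j^*,\qquad S_2=\sum_{j=1}^na_j^{*2}\{d_j+(\theta_j-x_j^{\mathrm T}\beta^*)^2\}.$$

**Theorem 1.** *Suppose the errors are normal. For every $\theta\in\mathbb R^n$,*

$$R(\delta_{1,\gamma^*,\beta^*},\theta)\le R(\delta^{\mathrm B},\theta)-\frac{(S_1-S_2)^2}{S_2}+8\sqrt{d_1T}. \tag{4.2}$$

*Consequently, if $\kappa=o(n)$, then along any sequence of $\theta$ satisfying* (4.1) *and*

$$n^{-1}R(\delta^{\mathrm B},\theta)\le n^{-1}R(\delta_{\mathrm{FH}},\theta)+(1+T/n)\,o(1), \tag{4.3}$$

*we have*

$$n^{-1}R(\delta_{\mathrm{Res}},\theta)\le n^{-1}R(\delta_{\mathrm{FH}},\theta)-\frac{(S_1-S_2)^2}{nS_2}+(1+T/n)\,o(1). \tag{4.4}$$

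Tan's Theorem 2 asserts (4.4) under the stronger condition $\kappa=o(n^{1/2})$. Its counterpart of (4.3) is printed with the two risks interchanged. Since (4.4) calls for a lower bound on $R(\delta_{\mathrm{FH}},\theta)$, we read this as a misprint. The next result makes the hypothesis unnecessary in two broad cases. Outside these cases, we do not prove (4.4) from the inequality as printed.

**Proposition 1.** *Suppose the errors are normal. For every $\theta\in\mathbb R^n$, $E\|\delta_{\mathrm{FH}}-\delta^{\mathrm B}\|^2\le Cd_1\sqrt n$, where $C$ depends only on $q$. Hence* (4.3) *holds uniformly in $\theta$ if $\kappa=o(n^{1/4})$. It also holds if $\kappa=o(n^{1/2})$ and $R(\delta^{\mathrm B},\theta)=O(n+T)$.*

### 4.1. Convergence results

Theorems 2 and 3 require only model (1.1), without normality. We keep Tan's labels for the assumptions, in which $K_1,K_2,K_3$ and $\eta\ge0$ do not depend on $n$:

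(A1) $E(\varepsilon_j^4)\le K_1d_j^2$ for all $j$;

(A2) $T/n\le K_2$;

(A3) $\kappa\le K_3n^\eta$.

Our main result concerns the largest error of SURE over the whole family,

$$\Delta=\sup_{0\le\lambda\le2,\ \gamma\ge0,\ \beta\in\mathbb R^q}\big|\mathrm{SURE}(\delta_{\lambda,\gamma,\beta})-L(\delta_{\lambda,\gamma,\beta},\theta)\big|.$$

**Theorem 2.** *Under* (A1), *for every $\theta\in\mathbb R^n$,*

$$E(\Delta)\le\big(10\sqrt{K_1}+24\kappa\sqrt{q+1}\big)\sqrt{d_1T}. \tag{4.5}$$

*In particular, under* (A1)–(A3), $\ \sup_{\theta\in\mathbb R^n}E(n^{-1}\Delta)=O\{n^{-(1-3\eta)/2}\}$.

Tan's Theorem 5 concerns the same normalized error at $(\gamma,\beta)=(\hat\gamma,\hat\beta)$, with the supremum taken over $\lambda$ only. It assumes (A1)–(A3) and a leverage condition (A5), and is uniform over $\Theta_n=\{\theta:n^{-1}\sum_j\theta_j^2/d_j\le M\}$. It states that the error is $O_p\{n^{-(1-4\eta)/2}\}$ for $\eta<1/4$, and has mean $O\{n^{-(1-6\eta)/2}\}$ for $\eta<1/6$.

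That error is at most $n^{-1}\Delta$. Both statements therefore follow from Theorem 2, the first by Markov's inequality, and neither (A5) nor $\Theta_n$ is needed. The case $q=0$ gives Tan's Theorem 4. The same proof gives Tan's Theorem 3, as noted at the end of Section S2.

The estimates $(\hat\gamma,\hat\beta)$ have to be examined only when they are compared with $(\gamma^*,\beta^*)$.

**Theorem 3.** *Under* (A1), *for every $\theta\in\mathbb R^n$,*

$$R(\delta_{\mathrm{Res}},\theta)\le\inf_{0\le\lambda\le2}R(\delta_{\lambda,\gamma^*,\beta^*},\theta)+\frac{C\kappa^2T}{\sqrt n},$$

*where $C$ depends only on $K_1$ and $q$. In particular, under* (A1)–(A3) *with $\eta<1/4$,* (4.1) *holds uniformly in $\theta\in\mathbb R^n$ with remainder $O\{n^{-(1-4\eta)/2}\}$.*

This contains Tan's Corollaries 1 and 2, with risks normalized as in (4.1). Their remainders are $O\{n^{-(1-5\eta)/2}\}$ and $O\{n^{-(1-6\eta)/2}\}$ on $\Theta_n$. Adding the inequalities in Theorem 3, (4.2), and (4.3), the last supplied by Proposition 1, gives a comparison with no hypothesis on $\theta$.

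**Corollary 1.** *If the errors are normal and $\kappa=o(n^{1/4})$, then* (4.4) *holds uniformly in $\theta\in\mathbb R^n$.*

## 5. Conclusion

The accuracy of SURE for the Steinized estimator is a property of the family (2.1), and does not depend on how the prior is fitted. Under (A1)–(A3) with $\eta<1/3$, Theorem 2 therefore also justifies SURE tuning after likelihood-based or any other estimation of $(\gamma,\beta)$. It further shows that any minimizer of SURE over all three parameters has loss within $2\Delta$ of the best in the family. We do not claim that the powers of $\kappa$ in our bounds are optimal.

## Supplementary Materials

### S1. Proof of Lemma 1

We have $\tau_{\nu-1}\le d_\nu^*$, by the minimality of $\nu$ or because $\tau_2=0$. That is, $\nu-3\le d_\nu^*\sum_{j<\nu}1/d_j^*$. Adding $1$ to both sides gives $\tau\le d_\nu^*$. Thus $\tau\le d_j^*$ exactly when $j\le\nu$. This gives the formula for $a_j$ in (2.2), and shows that the sum there equals $\nu-(\nu-2)=2$.

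(i) By (2.2), $a$ is the minimum of a nondecreasing and a nonincreasing sequence.

(ii) For $0\le p\le1$, the vector $\{d_j/(d_j+\gamma)^p\}$ is flat, because $d/(d+\gamma)^p$ is nondecreasing in $d$ while its ratio to $d$ is nonincreasing. Reciprocals, positive multiples, and minima preserve flatness, so (2.2) gives the first claim. The second follows from $a_j(d_j+\gamma)\le d_j$.

(iii) The second equation in (2.2) determines $\tau$ as a function of $(d_1^*,\ldots,d_n^*)$ that is nondecreasing in each argument and homogeneous of degree one. The same is then true of $d_ja_j=\min(\tau,d_j^*)$. Now use $1\le d_k^*(\gamma)/d_k^*(\gamma')\le(d_n+\gamma')/(d_n+\gamma)$ for all $k$. ∎

### S2. Proof of Theorem 2

Fix any $(\lambda,\gamma,\beta)$ and put $\mu=\theta-X\beta$, so that $r=\mu+\varepsilon$. Subtracting $L=\|\varepsilon-s\circ r\|^2$ from (3.1) gives

$$\mathrm{SURE}-L=\sum_j(2s_j-1)(\varepsilon_j^2-d_j)+2\sum_js_j\mu_j\varepsilon_j+V. \tag{S.1}$$

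Let $\bar s=\max_js_j\le1$. By Lemma 1(i), each set $\{j:s_j>t\}$ consists of consecutive indices, so a sum over it is a difference of two partial sums. Hence, for any vectors $z_1,\ldots,z_n$,

$$\Big\|\sum_js_jz_j\Big\|=\Big\|\int_0^{\bar s}\sum_{j:\,s_j>t}z_j\,\mathrm dt\Big\|\le2\bar s\max_k\Big\|\sum_{j\le k}z_j\Big\|. \tag{S.2}$$

Next, $Q\ge(\min_ja_j)^2\|r\|^2$, and by Lemma 1(ii), $a$ is flat and $c\le T\max_ja_j$. Therefore

$$\bar s^{\,2}\|r\|^2\le\bar s\,\|r\|^2\le\frac{2c\max_ja_j}{(\min_ja_j)^2}\le2\kappa^2T. \tag{S.3}$$

Let $u_1^{\mathrm T},\ldots,u_n^{\mathrm T}$ be the rows of a fixed matrix whose columns form an orthonormal basis for the span of $\theta$ and the columns of $X$. Then $\sum_j\|u_j\|^2\le q+1$, and $\mu_j=u_j^{\mathrm T}\alpha$ for a vector $\alpha$ with $\|\alpha\|=\|\mu\|\le\|r\|+\|\varepsilon\|$. Define

$$M_1=\max_k\Big|\sum_{j\le k}(\varepsilon_j^2-d_j)\Big|,\qquad M_2=\max_k\Big\|\sum_{j\le k}\varepsilon_ju_j\Big\|.$$

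By (S.2), the first sum in (S.1) is at most $5M_1$ in absolute value, and $|\sum_js_j\mu_j\varepsilon_j|\le2\bar s\|\alpha\|M_2$. With (S.3), this gives a bound free of $(\lambda,\gamma,\beta)$:

$$\Delta\le5M_1+4M_2\big(\kappa\sqrt{2T}+\|\varepsilon\|\big)+4d_1.$$

Doob's $L^2$ inequality gives $E\max_k\|\sum_{j\le k}z_j\|^2\le4\sum_jE\|z_j\|^2$ for independent centered random vectors $z_j$. Thus $E(M_1^2)\le4K_1d_1T$ and $E(M_2^2)\le4(q+1)d_1$. Since $E\|\varepsilon\|^2=T$ and $d_1\le T$, the Cauchy–Schwarz inequality yields

$$E(\Delta)\le\big\{10\sqrt{K_1}+8(\sqrt2\,\kappa+1)\sqrt{q+1}+4\big\}\sqrt{d_1T}.$$

This implies (4.5). The rate follows from $\sqrt{d_1T}\le T\sqrt{\kappa/n}$. ∎

*Remark.* In Tan's Theorem 3, $q=0$, $\eta\le1/4$, the direction $a$ is any fixed vector with $\max_ja_j/\min_ja_j\le K_4\kappa$, and $c=\sum_jd_ja_j-2\max_jd_ja_j$. Here $c>0$ for large $n$, because the ratio of any two terms $d_ja_j$ is at most $K_4\kappa^2=o(n)$. Taking the partial sums in increasing order of $a_j$, the proof applies unchanged and gives (4.5) with $K_4\kappa$ in place of $\kappa$.

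### S3. Proof of Theorem 3

From now on, $a,c,r,Q,s,\tau,d_j^*$ and $\mu$ are evaluated at $(\gamma^*,\beta^*)$, and hats denote evaluation at $(\hat\gamma,\hat\beta)$. Put $\sigma_j^2=d_j+\gamma^*$, $\Sigma=D+\gamma^*I$, and $y=\Sigma^{-1/2}r$. Let $P$ be the orthogonal projection onto the column space of $\Sigma^{-1/2}X$. Then $F(\gamma^*)=\|y\|^2-\|Py\|^2$, and

$$E\|y\|^2=m,\qquad E\|Py\|^2\le q,\qquad \mathrm{var}(\|y\|^2)\le8K_1m. \tag{S.4}$$

The first relation is (3.2). For the others, write $y=p+e$ with $p=E(y)$, and note that $E(e_j^2)\le1\le K_1$. The normal equations for $\beta^*$ say that $Pp=0$, so $E\|Py\|^2=\sum_jP_{jj}E(e_j^2)\le q$. Finally,

$$\mathrm{var}(y_j^2)\le E(2p_je_j+e_j^2)^2\le8p_j^2E(e_j^2)+2E(e_j^4)\le8K_1E(y_j^2).$$

Define

$$\xi=\Big|\frac{\|y\|^2}{m}-1\Big|+\frac{\|Py\|}{\sqrt m},\qquad h=\kappa^2\xi.$$

By (S.4), $E(\xi)\le(\sqrt{8K_1}+\sqrt q)/\sqrt m$. We claim that, for every $Y$ and an absolute constant $C_0$,

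$$\min_{0\le\lambda\le2}\hat U\le\min_{0\le\lambda\le2}U+C_0hT. \tag{S.5}$$

Both minima lie in $[-2T,0]$, since $\lambda=0$ gives the value $0$. It is therefore enough to prove (S.5) when $h$ is below a small absolute constant. In that case $\|y\|^2\ge m/2$ and $|F(\gamma^*)/m-1|\le\xi$. All $O(\cdot)$ terms in the next three steps have absolute constants.

*The prior variance.* The function $(d_1+\gamma)F(\gamma)$ is nonincreasing, because each ratio $(d_1+\gamma)/(d_j+\gamma)$ is. This sharpens the monotonicity of $F$ noted by Datta and Ghosh (2012) and used by Tan (2016). Also $F(\hat\gamma)\le m$, with equality if $\hat\gamma>0$. Comparing the values at $\hat\gamma$ and $\gamma^*$ shows that $(d_1+\hat\gamma)/(d_1+\gamma^*)$ lies between $1$ and $F(\gamma^*)/m$. Hence

$$|\hat\gamma-\gamma^*|\le\xi(d_1+\gamma^*)\le\kappa\xi(d_n+\gamma^*).$$

It follows that the diagonal matrix $W=\Sigma(D+\hat\gamma I)^{-1}$ has diagonal entries $1+O(\kappa\xi)$. By Lemma 1(iii), $\hat a_j=\{1+O(h)\}a_j$, and then $\hat c=\{1+O(h)\}c$.

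*The residuals.* Let $z=\Sigma^{-1/2}(r-\hat r)$, so that $Pz=z$. The normal equations for $\hat\beta$ read $PW(y-z)=0$, or equivalently

$$z=Py+P(W-I)(y-z).$$

Thus $\|z\|\le\xi\sqrt m+O(\kappa\xi)(\|y\|+\|z\|)$, which gives $\|z\|=O(\kappa\xi)\|y\|$. If $w\circ\sigma$ is flat, then

$$\|w\circ(\hat r-r)\|\le\kappa\min_j(w_j\sigma_j)\,\|z\|\le O(h)\,\|w\circ r\|. \tag{S.6}$$

By Lemma 1(ii), this applies to $w=a$. It also applies to $w=s$, because $s_j\sigma_j=\min(\sigma_j,\lambda c\,a_j\sigma_j/Q)$ is a minimum of two flat vectors.

*The criterion.* The first step and (S.6) with $w=a$ give $\hat Q=\{1+O(h)\}Q$. Hence $\hat s_j=\{1+O(h)\}s_j$ at any common $\lambda$. Then (S.6) with $w=s$ gives $\|\hat s\circ\hat r\|^2=\{1+O(h)\}\|s\circ r\|^2$, so

$$\hat U\le U+O(h)\big(\|s\circ r\|^2+T\big).$$

At a $\lambda$ minimizing $U$ we have $U\le0$, and so $\|s\circ r\|^2\le2T$. This proves (S.5).

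Finally, the definitions of $\hat\lambda$ and $\Delta$, the bounds $0\le V\le4d_1$, and (S.5) give, for every $\lambda'\in[0,2]$,

$$L(\delta_{\mathrm{Res}},\theta)\le T+\min_\lambda\hat U+4d_1+\Delta\le L(\delta_{\lambda',\gamma^*,\beta^*},\theta)+C_0hT+4d_1+2\Delta.$$

Take expectations, and use Theorem 2, $d_1\le\kappa T/n$, and $m\ge n/(q+1)$. ∎

### S4. Proof of Theorem 1

Let $\omega_j=(1-\tau/d_j^*)_+$. By (2.2), $\sum_j\omega_j=2$ and $d_ja_j=(1-\omega_j)d_j^*\le\tau$, with equality when $\omega_j>0$. Since $c=\sum_j(1-\omega_j)^2d_j^*$ and $S_1=\sum_jd_j^*$,

$$c=\sum_jd_ja_j-2\tau,\qquad 0\le S_1-c\le4d_1^*. \tag{S.7}$$

We next reproduce the risk bound of Tan (2015). Let $b=ca/Q$ and $g(r)=b\circ r$. Stein's (1981) identity states that $E\{\varepsilon_jg_j(r)\}=d_jE\{\partial_jg_j(r)\}$ when $g_j$ is weakly differentiable with integrable gradient. It applies here because $n\ge3$. We have $\|g\|^2=c^2/Q$ and, by (S.7),

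$$\sum_jd_j\,\partial_jg_j=\frac cQ\Big(\sum_jd_ja_j-\frac2Q\sum_jd_ja_j^3r_j^2\Big)\ge\frac{c^2}{Q}.$$

Jensen's inequality and $E(Q)\le S_2$ now give

$$R(Y-g,\theta)\le T-c^2E(1/Q)\le T-c^2/S_2.$$

Truncating $b_j$ at $1$ does not increase the risk, by the argument of Baranchik (1964). Indeed,

$$L(Y-g,\theta)-L(\delta_{1,\gamma^*,\beta^*},\theta)=\sum_j\big\{(b_j-1)_+^2r_j^2+2(b_j-1)_+r_j\mu_j\big\}.$$

Given $|r_1|,\ldots,|r_n|$, the vector $b$ is fixed and $r_j\mu_j$ has mean $|r_j\mu_j|\tanh(|r_j\mu_j|/d_j)\ge0$.

By the Cauchy–Schwarz inequality, $S_1\le\sqrt{TS_2}$. Also $d_1^*=d_1a_1^*\le\sqrt{d_1S_2}$. Hence (S.7) gives $S_1^2-c^2\le8d_1^*S_1\le8S_2\sqrt{d_1T}$, and so

$$R(\delta_{1,\gamma^*,\beta^*},\theta)\le T-S_1^2/S_2+8\sqrt{d_1T}.$$

This is (4.2), because $R(\delta^{\mathrm B},\theta)=T-2S_1+S_2$. If $\kappa=o(n)$, then $\sqrt{d_1T}=o(T)$, and (4.4) follows from (4.1)–(4.3). ∎

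### S5. Proof of Proposition 1

Let $v_\gamma=(D+\gamma I)^{-1}\{Y-X\hat\beta(\gamma)\}$. Since $X^{\mathrm T}v_\gamma=0$ for every $\gamma$, we have $v_{\gamma'}^{\mathrm T}(D+\gamma I)v_\gamma=v_{\gamma'}^{\mathrm T}Y=F(\gamma')$ for all $\gamma,\gamma'$. For $\gamma\le\gamma'$, expanding the quadratic form gives

$$(v_\gamma-v_{\gamma'})^{\mathrm T}(D+\gamma I)(v_\gamma-v_{\gamma'})=F(\gamma)-F(\gamma')-(\gamma'-\gamma)\|v_{\gamma'}\|^2.$$

Therefore

$$\|D(v_{\gamma^*}-v_{\hat\gamma})\|^2\le d_1|F(\gamma^*)-F(\hat\gamma)|\le d_1|F(\gamma^*)-m|.$$

The last step holds because either $F(\hat\gamma)=m$, or $\hat\gamma=0$ and $F(\gamma^*)\le F(0)<m$. Now

$$\delta_{\mathrm{FH}}-\delta^{\mathrm B}=D(v_{\gamma^*}-v_{\hat\gamma})+D\Sigma^{-1/2}Py,$$

and $d_j^2/\sigma_j^2\le d_1$. By (S.4), $E\|\delta_{\mathrm{FH}}-\delta^{\mathrm B}\|^2\le2d_1(\sqrt{8K_1m}+2q)$ with $K_1=3$. This is the first assertion.

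By the Cauchy–Schwarz inequality,

$$R(\delta^{\mathrm B},\theta)-R(\delta_{\mathrm{FH}},\theta)\le2\big\{Cd_1\sqrt n\,R(\delta^{\mathrm B},\theta)\big\}^{1/2}.$$

We always have $S_2\le d_1m$, and so $R(\delta^{\mathrm B},\theta)\le T+S_2\le2nd_1$. The right side is thus $O(\kappa Tn^{-1/4})$, uniformly in $\theta$. If $\kappa=o(n^{1/2})$, then $d_1\sqrt n=o(T)$, and the right side is $o(n+T)$ whenever $R(\delta^{\mathrm B},\theta)=O(n+T)$. ∎
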